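# ONE RECORD CAN FLIP THE NETWORK: PRIVACY OF PUBLISHED QUANTILES UNDER GOSSIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized locally private quantile inference, each of $K$ nodes passes a threshold comparison through randomized response and averages its iterate with its neighbors. The resulting estimator has the same limit law as its server-based counterpart. We ask whether it is also equally private once published, and show that it need not be. With a server, the best test for one record has advantage of order $K^{-1/2}$. Under gossip, one record can start an avalanche of threshold crossings. For some mixing matrices within $K^{-1/2+o(1)}$ of exact averaging, the sign of the estimate reveals as much as the record's own randomized response. On random regular graphs of suitable subpolynomial degree, the advantage is $K^{-o(1)}$ at every node. We then give a local dithering step that prevents avalanches on every network with a uniform spectral gap. With step sizes of order $t^{-\alpha}$, the advantage for a record of round $t$ falls to $O(K^{-1/2}t^{-\alpha/3}\log K)$, and this bound is sharp up to logarithms. Self-normalized confidence intervals remain valid, at an arbitrarily small cost in variance.

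## 1 INTRODUCTION

A quantile can be learned from one comparison per observation, and a comparison can be privatized by randomized response (Warner, 1965). Together with iterate averaging (Polyak & Juditsky, 1992), this gives locally private confidence intervals for a single stream (Liu et al., 2023) and for clients coordinated by a server (Cai et al., 2026). Anonymous (2027) replaces the server by gossip, following work on smooth decentralized inference (Gu & Chen, 2024; Bonnerjee et al., 2025). That paper shows that the gossip and server estimators agree to first order.

Local privacy protects a record from someone who reads every message. The public sees only the final estimate, and one expects much stronger protection from them. A sum of $K$ randomized responses amplifies privacy by a factor of order $\sqrt K$ (Cheu et al., 2019; Balle et al., 2019). Moreover, gossip preserves the network mean, so the network-averaged estimators depend on the responses only through their totals in each round. This suggests the question studied here: *does the published gossip estimate hide a record as well as the server's estimate does?*

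Existing theory does not settle the question. Decentralization is known to amplify privacy against observers with a partial view (Cyffers et al., 2022), and recent accounting methods treat gossip as a linear mechanism (Bellet et al., 2026; Koskela & Kulkarni, 2025). Koskela and Kulkarni note that their guarantee need not cover gradients evaluated at unreleased node states, which is the situation here. Amplification by iteration requires nonexpansive updates (Feldman et al., 2018), and nonsmooth convex losses do not provide them (Bassily et al., 2020). The closest negative result is that of Annamalai (2024), who designs a nonconvex loss under which the other records write a secret into the last iterate of centralized SGD. We also use the other records as carriers. Our loss, however, is the ordinary one-dimensional check loss, and the same algorithm does amplify privacy when run through a server.

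The difference comes from disagreement between nodes. A discontinuous score turns a tiny difference between two thresholds into a full step. Suitable records therefore make the network act as a noisy circuit that copies one response to every node, in the spirit of von Neumann (1956) and of broadcasting on graphs (Makur et al., 2020). To prevent this, we modify the local update so that it has the law of a monotone nonexpansive random map.

We obtain three groups of results.

- **Amplification can fail completely.** This happens even when the mixing matrix is almost the exact average.
- **Large losses occur on standard networks.** For sparse networks, we prove a lower bound that gets stronger as mixing improves. For networks of communities, we find the exact order: a record hides only in its own community.
- **A local change repairs the protocol.** It restores the server's rate, up to logarithms, for the whole path of network means. It gains a further polynomial factor for the time average and preserves inference.

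Section 2 sets up the problem and the modified algorithm. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains all proofs.

## 2 METHODOLOGY

**Notation and definitions.** Vectors are columns, $e_k$ is the $k$th basis vector, and $J_n=n^{-1}\mathbf 1\mathbf 1^\top$. We write $J=J_K$, $\bar v=K^{-1}\mathbf 1^\top v$ and $v^\perp=v-\bar v\mathbf 1$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\ell=\log(KT)$.

A dataset is an array $X=(X_{k,m})\in\mathbb R^{K\times T}$, with one record for each node and round. We write $X\sim_{k,t}X'$ if the arrays differ only in entry $(k,t)$.

**Definition 1** (Advantage). *For an output $Y$, let*
$$\mathrm{Adv}_{k,t}(Y)=\sup_{X\sim_{k,t}X'}\ \sup_E\ \{\mathbb P_X(Y\in E)-\mathbb P_{X'}(Y\in E)\}.$$
*For real $Y$, the advantage at margin $h\ge0$ is*
$$\mathrm{Adv}^h_{k,t}(Y)=\sup_{X\sim_{k,t}X'}\{\mathbb P_X(Y>h)-\mathbb P_{X'}(Y\ge -h)\}.$$

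If $|\widetilde Y-Y|\le h$, then $\mathrm{Adv}_{k,t}(\widetilde Y)\ge \mathrm{Adv}^h_{k,t}(Y)$. Lower bounds at a positive margin thus survive rounding of the output.

An $(\varepsilon',\delta)$-differentially private output satisfies
$$\mathrm{Adv}_{k,t}(Y)\le\tanh(\varepsilon'/2)+\delta. \tag{1}$$
To see this, add the privacy inequalities for an event and, in the opposite direction, for its complement.

**Definition 2** ($\mu$-privacy). *An output $Y$ is $\mu$-private at $(k,t)$ if $\mathrm{Adv}_{k,t}(Y)\le\mu$ and*
$$\mathbb P_{X'}(Y\in E)\le e^{\mu\sqrt{\log(2/\delta)}}\,\mathbb P_X(Y\in E)+\delta$$
*for all $X\sim_{k,t}X'$, all events $E$, and all $\delta\in(0,1)$ with $\mu\sqrt{\log(2/\delta)}\le1$.*

**Problem formulation.** We study the recursion of Anonymous (2027) with equal weights, a common level $\tau$, a common response rate $r$, and one record per round. The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, and $\rho=\|W-J\|$.

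The response $S_{k,m}$ equals $\mathbf 1\{X_{k,m}<q_{k,m-1}\}$ with probability $r$ and is a fair coin otherwise. Starting from $q_0=0$,
$$q_m=W(q_{m-1}+\gamma_mg_m),\qquad g_{k,m}=\tau-\frac{S_{k,m}-(1-r)/2}{r}. \tag{2}$$
The protocol is $\varepsilon$-locally private, where $\tanh(\varepsilon/2)=r$. By (1), no output has advantage above $r$.

**Averaging schemes.** The spatial–temporal, node-wise and terminal spatial estimators are
$$\widehat Q^{\rm st}=\frac1T\sum_{m=1}^T\bar q_m,\qquad \widehat Q_j^{\rm time}=\frac1T\sum_{m=1}^Tq_{j,m},\qquad \widehat Q^{\rm space}=\bar q_T .$$
Confidence intervals use the self-normalizer
$$\widehat V=T^{-3}\sum_{H=1}^T\Big\{\sum_{m\le H}(\bar q_m-\widehat Q^{\rm st})\Big\}^2.$$

Our benchmark is the following form of the privacy-blanket argument of Cheu et al. (2019) and Balle et al. (2019). A server corresponds to $n=K$.

**Proposition 1** (Exact aggregation). *Suppose the nodes form communities of size $n$ and $W=P\otimes J_n$. Then every record satisfies*
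$$\mathrm{Adv}_{k,t}(q_1,\dots,q_T)\le r/\sqrt{n(1-r)}.$$

**Dithered implementation.** Fix $\theta\in(0,1/2]$ and put $\tilde r=r(1-\theta)$. Algorithm 1 adds three local randomizations to (2). All its random draws are independent.

> **Algorithm 1** Dithered decentralized quantile recursion
>
> Set $q_0=0$. In round $m=1,\dots,T$, each node $k$ does the following.
>
> 1. Draw $\zeta_{k,m}\sim U[-1/2,1/2]$. Obtain the randomized response $S_{k,m}$ at the threshold $q_{k,m-1}+\gamma_m\zeta_{k,m}/\theta$.
> 2. With probability $\theta$, draw $\widetilde S_{k,m}\sim U[0,1]$. Otherwise set $\widetilde S_{k,m}=S_{k,m}$.
> 3. Draw $N_{k,m}\sim N(0,1)$ and set $\tilde g_{k,m}=\tau-\{\widetilde S_{k,m}-(1-\tilde r)/2\}/\tilde r+\theta N_{k,m}$.
>
> The nodes then gossip: $q_m=W(q_{m-1}+\gamma_m\tilde g_m)$.

Each record still enters through one randomized response, so the local guarantee is unchanged. Step 1 is randomized smoothing (Duchi et al., 2012), which makes the *expected* update nonexpansive. Step 2 allows a coupling under which the update is nonexpansive along every path. Step 3 supplies a change of measure.

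## 3 THEORETICAL RESULTS

Each result uses some of the following conditions.

**Assumption 1** (Parameters). *The values $\tau,r\in(0,1)$ are fixed, and $\gamma_m=c_\gamma(m+m_0)^{-\alpha}$ for fixed $c_\gamma>0$, $m_0\ge0$ and $\alpha\in(1/2,1)$.*

**Assumption 2** (Growth). *$K\to\infty$, $\log K=o(T)$ and $\ell=K^{o(1)}$.*

**Assumption 3** (Spectral gap). *$\rho\le\bar\rho$ for a fixed $\bar\rho\in(0,1)$.*

**Assumption 4** (Regular streams). *The records are independent, and those of node $k$ have distribution function $F_k$ with density at most $f_+$. The mixture $F=K^{-1}\sum_kF_k$ satisfies $F(Q^\star)=\tau$ for a bounded $Q^\star$. Its density $f$ is Lipschitz and at least $f_->0$ on $[Q^\star-c_0,Q^\star+c_0]$. All constants are independent of $K$ and $T$.*

Assumption 1 holds throughout, and constants $c,C>0$ depend only on fixed parameters. Assumption 2 allows any polynomial relation between $K$ and $T$. Statements under it hold for all large $K$. Assumption 4 is needed only for inference, since privacy concerns all datasets.

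In Theorems 1–3, $Y$ is any one of $\widehat Q^{\rm st}$, $\widehat Q^{\rm space}$ and $\widehat Q_1^{\rm time},\dots,\widehat Q_K^{\rm time}$, computed from the original recursion (2).

**Theorem 1** (Complete loss of amplification). *Under Assumption 2, there is a mixing matrix with $\rho\le\ell^3K^{-1/2}$ such that, for every $t\le T/4$,*
$$\mathrm{Adv}^h_{1,t}(Y)\ge r-(KT)^{-1},\qquad h=c\gamma_T .$$
*For $t=1$ and $Y\in\{\widehat Q^{\rm st},\widehat Q^{\rm space}\}$, one may take $h=c(\log K)^{-\alpha}$.*

By (1), any $(\varepsilon',o(1))$ guarantee for the published estimate has $\varepsilon'\ge\varepsilon-o(1)$. The margin for the first record is far above the standard error $(KT)^{-1/2}$, so statistically negligible output noise does not help.

The matrix in Theorem 1 is built for the purpose. The next result applies to every sparse network that mixes quickly, and to every node in it.

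**Theorem 2** (Sparse networks). *Let Assumption 2 hold and fix $\kappa>0$. Suppose each row of $W$ has at most $d=K^{o(1)}$ nonzero entries, and $\rho\,\ell\le d^{-\kappa}$. Then, for every node $k$ and every $t\le T/4$,*
$$\mathrm{Adv}^h_{k,t}(Y)\ge K^{\kappa-1/2-o(1)},$$
*with the same margins as in Theorem 1.*

For example, let $T$ be polynomial in $K$, and put equal weights on a uniformly random $d$-regular graph with $\log d\asymp\sqrt{\log K}$. Then $\rho=O(d^{-1/2})$ with probability tending to one (Cook et al., 2018). Every $\kappa<1/2$ is admissible, so the advantage is $K^{-o(1)}$.

Networks with local clustering can mix slowly and fall outside Theorem 2. For networks of communities we have matching bounds.

**Theorem 3** (Communities). *Let Assumption 2 hold, and let $W=P\otimes J_n$ with $n/\ell\to\infty$. Suppose $P$ has a positive diagonal, its nonzero entries are at least a fixed $w_0>0$, and its graph is connected with diameter $o(T)$. Then, for every $k$ and every $t\le T/4$,*
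$$cn^{-1/2}\le\mathrm{Adv}^{c\gamma_T}_{k,t}(Y)\le\mathrm{Adv}_{k,t}(Y)\le Cn^{-1/2}.$$

Neither the other $K-n$ nodes nor averaging over time improves the order. The case $n=K$ shows that the server's rate is exactly $K^{-1/2}$.

We now turn to Algorithm 1.

**Theorem 4** (Privacy after dithering). *Under Assumption 3, Algorithm 1 has the following properties for all $K$, $T$ and every record $(k,t)$.*

*(i) The path $(\bar q_1,\dots,\bar q_T)$, and hence $(\widehat Q^{\rm st},\widehat Q^{\rm space},\widehat V)$, is $\mu$-private at $(k,t)$ with*
$$\mu=CK^{-1/2}\log^{3/2}(eK).$$

*(ii) If $t\ge3$, then $\widehat Q^{\rm st}$ is $\mu$-private at $(k,t)$ with*
$$\mu=CK^{-1/2}\,t^{-\alpha/3}\log(eK).$$

*(iii) If Assumption 2 holds, $W=J$ and $t\le\min\{K,T/4\}$, then*
$$\mathrm{Adv}_{k,t}(\widehat Q^{\rm st})\ge c\,\ell^{-1/2}K^{-1/2}\,t^{-\alpha/3}.$$

Part (i) covers the published confidence interval. By part (ii) and Theorem 3, dithered gossip protects all but the earliest records better than the original algorithm does with a server. Part (iii) shows that the exponents in (ii) cannot be improved in general.

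It remains to check the statistical cost. Define
$$v_\theta(\pi)=\frac14\Big\{\frac{1-2\theta/3}{r^2(1-\theta)^2}-(2\pi-1)^2\Big\}+\theta^2,\qquad \sigma_\theta^2=\frac{\sum_kv_\theta(F_k(Q^\star))}{Kf(Q^\star)^2}.$$

**Theorem 5** (Inference after dithering). *Let Assumptions 3 and 4 hold, with $T\to\infty$ and $K=o(T^{2\alpha-1})$. For Algorithm 1,*
$$\frac{\sqrt{KT}\,(\widehat Q^{\rm st}-Q^\star)}{\sigma_\theta}\xrightarrow{d}N(0,1),\qquad \frac{\widehat Q^{\rm st}-Q^\star}{\widehat V^{1/2}}\xrightarrow{d}\frac{\mathbb B(1)}{\big[\int_0^1\{\mathbb B(s)-s\mathbb B(1)\}^2ds\big]^{1/2}},$$
*where $\mathbb B$ is standard Brownian motion.*

The growth condition and pivotal law are those of Anonymous (2027) for one-record blocks. The variance in that paper is $\sigma_0^2$, and $\sigma_\theta^2/\sigma_0^2=1+O(\theta)$.

**Remark** (Comparison of protocols). The table gives the advantage of $\widehat Q^{\rm st}$ for a record of round $t$, under the conditions above. Every row has the same local guarantee $\varepsilon$.

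| Update | Network | Advantage |
|---|---|---|
| Original | Server | $\asymp K^{-1/2}$ |
| Original | Communities of size $n$ | $\asymp n^{-1/2}$ |
| Original | Random regular graph, as above | $K^{-o(1)}$ |
| Original | Matrix of Theorem 1, node 1 | $r-o(1)$ |
| Dithered | Any uniform spectral gap | $O(K^{-1/2}t^{-\alpha/3}\log K)$ |

## 4 CONCLUDING REMARKS

Gossip and server estimators that agree to first order can differ in privacy by the whole amplification factor $\sqrt K$. Dithering removes this difference without extra communication or shared secrets.

The lower bounds use worst-case datasets, as differential privacy requires. They do not contradict the local guarantee or the limit theory of Anonymous (2027). They also require rows of $W$ with small Euclidean norm, so the advantage of the original recursion remains open for lazy or bounded-degree matrices. Theorem 4 covers such matrices whenever they have a uniform spectral gap. It does not cover a node's own trajectory, unequal weights or longer communication blocks.

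## A TECHNICAL PROOFS

The following conventions apply to the proofs of Theorems 1–3. Put
$$a=\tfrac13\min\{\tau,1-\tau\},\qquad \chi_m=\gamma_m/\gamma_{m+1}\in[1,2],\qquad x_m=q_m/\gamma_{m+1}.$$
Then $x_m=Wy_m$, where $y_m=\chi_m(x_{m-1}+g_m)$.

The target record $(k_0,t)$ takes the values $\pm M$, where $M=1+\sum_{m\le T}\gamma_m/r$. Since $|g_{k,m}|\le1/r$, no threshold reaches $\pm M$. The target's truthful bit is therefore a constant $B\in\{0,1\}$.

We draw the other records at random, from a law that does not depend on $B$. The expression defining $\mathrm{Adv}^h$ is linear in this law. Hence any lower bound for random records is attained by some fixed choice of them. The records are independent, apart from one shared random parameter in Appendix A.4.

Let $\mathcal F_m$ contain that parameter and the history through round $m$, and set $\xi_m=y_m-\mathbb E[y_m\mid\mathcal F_{m-1}]$, with $\xi_0=0$. Conditionally on $\mathcal F_{m-1}$, the coordinates of $\xi_m$ are independent, centered, and confined to intervals of length $2/r$. With $\lambda=4\sqrt\ell/r$, the Azuma–Hoeffding inequality gives, for deterministic vectors $\beta_m$,
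$$\mathbb P\Big\{\Big|\sum_m\beta_m^\top\xi_m\Big|>\lambda\Big(\sum_m\|\beta_m\|^2\Big)^{1/2}\Big\}\le2(KT)^{-8}. \tag{3}$$

Each proof applies (3) to $O(KT)$ arrays. These always include the arrays giving
$$|(W\xi_m)_k|\le\lambda\|We_k\|,\qquad |\bar\xi_m|\le\lambda K^{-1/2}.$$
Let $\mathcal E$ be the event that all the bounds used hold. Then $\mathbb P(\mathcal E^c)\le(KT)^{-6}$. In each proof we check that
$$\lambda\max_k\|We_k\|\to0. \tag{4}$$

### A.1 TECHNICAL LEMMAS

A *gate* is a nonincreasing, left-continuous function $\phi:\mathbb R\to[-a,a]$. The *reset* is $\phi=0$. The *inverter* $\iota_z$ equals $a$ on $(-\infty,z]$ and $-a$ on $(z,\infty)$.

**Lemma 1** (Records implement gates). *Assume (4), and assign a gate $\phi_{k,m}$ to each non-target record. The laws of these records can be chosen so that, on $\mathcal E$, $\|x_m\|_\infty\le2a$ and*
$$x_m=W\{\phi_m(x_{m-1})+\xi_m\}. \tag{5}$$
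*The gates act coordinatewise, and the target's entry of $\phi_t(x_{t-1})$ means $\chi_t(x_{k_0,t-1}+\tau-B)$.*

*Proof.* On $[-2a,2a]$, the function $x\mapsto\tau+x-\phi_{k,m}(x)/\chi_m$ is nondecreasing and left-continuous, with values in $[0,1]$. Choose the law of $X_{k,m}$ so that this function equals $\mathbb P(X_{k,m}<\gamma_mx)$ on that interval. If $x=x_{k,m-1}\in[-2a,2a]$, then
$$\mathbb E[y_{k,m}\mid\mathcal F_{m-1}]=\chi_m\{x+\tau-\mathbb P(X_{k,m}<\gamma_mx)\}=\phi_{k,m}(x).$$
This gives (5) whenever $\|x_{m-1}\|_\infty\le2a$.

In each coordinate of (5), the gates contribute at most $a$ and the noise contributes $o(1)$. The target's entry is bounded and has weight $W_{kk_0}\le\|We_k\|=o(1)$. Thus $\|x_m\|_\infty\le2a$, and the lemma follows by induction. □

In every construction, **all non-target records of rounds $m\le t$ are resets**. In particular, $x_m=W\xi_m$ on $\mathcal E$ for $m<t$. We say that the network *holds* $\sigma\in\{\pm1\}$ at time $s$ if $\sigma x_{k,s}\ge a/8$ for every $k$.

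**Lemma 2** (Read-out). *Assume (4), $t\le T/4$ and $0<s-t=o(T)$. Suppose gates have been assigned through round $s$, and let $\sigma$ be a random sign. Suppose that, for each value of $B$, the probability that $\mathcal E$ occurs but the network does not hold $\sigma$ at time $s$ is at most $p$. Then*
$$\mathrm{Adv}^h_{k_0,t}(Y)\ge|\mathbb P_{B=0}(\sigma=1)-\mathbb P_{B=1}(\sigma=1)|-2p-2(KT)^{-6}$$
*with $h=c\gamma_T$. If $s=O(\log K)$, the same holds for the two spatial averages with $h=c(\log K)^{-\alpha}$.*

*Proof.* Work on $\mathcal E$, with $\sigma$ held at time $s$. For $m>s$, give every node the gate $\iota_0/2$ when $m-s$ is odd and $\iota_0$ when it is even. By (5), uniformly in $k$ and $m>s$,
$$\sigma x_{k,m}=\begin{cases}-a/2+o(1),&m-s\text{ odd},\\ a+o(1),&m-s\text{ even}.\end{cases}$$
Hence $(-1)^{T-s}\sigma\widehat Q^{\rm space}>c\gamma_T$.

For $s<m<T$ with $m-s$ even, we have $\sigma(q_{k,m}+q_{k,m+1})\ge a\gamma_T/3$. There are at least $T/5$ such pairs, and a final unpaired term has sign $\sigma$. Rounds $m<t$ contribute $o(\sum_{m\le T}\gamma_m)=o(T\gamma_T)$ to the time sum. Rounds $t\le m\le s+1$ contribute at most $2a\sum_{m\le s-t+2}\gamma_m=o(T\gamma_T)$ in absolute value. Therefore $\sigma\widehat Q_k^{\rm time}>c\gamma_T$ for all $k$, and the same holds for $\widehat Q^{\rm st}$. The first claim follows from Definition 1.

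For the second claim, instead let each record after round $s$ equal $-M$ with probability $\tau$ and $M$ otherwise. All later scores are then centered. By (3), for all $m>s$,
$$|\bar q_m-\bar q_s|=\Big|\sum_{i=s+1}^m\gamma_{i+1}\bar\xi_i\Big|\le C\lambda K^{-1/2}=o(\gamma_{s+1}).$$
Also $\sigma\bar q_s\ge a\gamma_{s+1}/8\ge c(\log K)^{-\alpha}$. The first $s$ rounds contribute $o(\gamma_T)$ to the time average, as before. □

The next two lemmas concern Algorithm 1.

**Lemma 3** (Monotone representation). *For a fixed dataset, the iterates of Algorithm 1 have the law of*
$$q_m=W\{H_m(q_{m-1})+\theta\gamma_mN_m\}, \tag{6}$$
*where $H_m$ acts coordinatewise. Each $H_{k,m}$ is nondecreasing and $1$-Lipschitz, and is determined by $X_{k,m}$ and an independent uniform variable $U_{k,m}$. Changing $X_{k,m}$ changes $H_{k,m}$ by at most $\gamma_m/\theta$ in supremum norm.*

*Proof.* Let $[z]_0^1$ denote truncation to $[0,1]$. At state $q$, the truthful bit equals one with probability
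$$\pi(q)=\big[\tfrac12+\theta(q-X_{k,m})/\gamma_m\big]_0^1 .$$
Thus $\widetilde S_{k,m}$ equals one with probability $p(q)=(1-\theta)(1-r)/2+\tilde r\pi(q)$. It is uniform on $[0,1]$ with probability $\theta$, and is zero otherwise. This is the law of
$$s(q)=\big[\{p(q)+\theta-U_{k,m}\}/\theta\big]_0^1 .$$
Set $H_{k,m}(q)=q-\gamma_ms(q)/\tilde r+\gamma_m\{\tau+(1-\tilde r)/(2\tilde r)\}$.

The function $\gamma_ms(q)/\tilde r$ is nondecreasing, with Lipschitz constant at most
$$(\gamma_m/\tilde r)(\tilde r/\theta)(\theta/\gamma_m)=1.$$
So the difference quotients of $H_{k,m}$ lie in $[0,1]$. A change of record moves $\pi$ by at most one, and hence moves $H_{k,m}$ by at most $\gamma_m/\theta$. □

**Lemma 4** (Predictable Gaussian shifts). *Let $N=(N_m)$ be independent standard Gaussian vectors. Let $\boldsymbol h_m$ be a function of $N_1,\dots,N_{m-1}$, with $\sum_m\|\boldsymbol h_m\|^2\le\mu^2$. For every event $E$ and $z\ge0$,*
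$$\mathbb P(N\in E)\le\mathbb P(N-\boldsymbol h\in E)+\mu/2,$$
$$\mathbb P(N\in E)\le e^{\mu^2/2+\mu z}\,\mathbb P(N-\boldsymbol h\in E)+e^{-z^2/2}.$$

*Proof.* We use the standard Girsanov argument. Define $\widetilde{\mathbb P}$ by
$$\log\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\sum_m\boldsymbol h_m^\top(N_m-\boldsymbol h_m)+\frac12\sum_m\|\boldsymbol h_m\|^2 .$$
Under $\widetilde{\mathbb P}$, the vectors $N_m-\boldsymbol h_m$ are independent and standard Gaussian. So $\mathbb P(N\in E)=\widetilde{\mathbb P}(N-\boldsymbol h\in E)$.

The log density has $\widetilde{\mathbb P}$-mean at most $\mu^2/2$, and Pinsker's inequality gives the first bound. Under $\widetilde{\mathbb P}$, its first sum is sub-Gaussian with variance proxy $\mu^2$. It exceeds $\mu z$ with probability at most $e^{-z^2/2}$, which gives the second bound. □

### A.2 PROOF OF PROPOSITION 1

The trajectory depends on the responses of round $t$ only through their community totals. Condition on the past, on the responses of the other communities, and on which of the target's $n-1$ fellow members use a fair coin. Let $n'\sim\mathrm{Bin}(n-1,1-r)$ be the number that do.

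The target's community total is then a constant plus $S_{k,t}$ plus an independent $\mathrm{Bin}(n',1/2)$ variable. A change of record moves $\mathbb P(S_{k,t}=1)$ by at most $r$. By unimodality, the total variation distance between $\mathrm{Bin}(n',1/2)$ and its unit shift is its largest atom, which is at most $(n'+1)^{-1/2}$. Finally, $\mathbb E(n'+1)^{-1}\le1/\{n(1-r)\}$, and Jensen's inequality gives the result. □

### A.3 PROOF OF THEOREM 1

*Step 1: the matrix.* Put $b=\lfloor\ell^{6/5}\rfloor$ and $\rho_0=b^{5/2}K^{-1/2}$. Then $\lambda=o(\sqrt b)$ and $\rho_0\le\ell^3K^{-1/2}$.

Choose disjoint layers $V_0=\{1\},V_1,\dots,V_L$, where $|V_j|=n_j=b^{2j-1}$ for $j\ge1$, and $L$ is maximal with $n_L\le K/2$. Define a symmetric matrix $\Omega$ by
$$\Omega_{kl}=\Omega_{lk}=\rho_0/(2n_j)\quad\text{for }k\in V_j,\ l\in V_{j-1},$$
with all other entries zero. Its row sums $s_k$ are at most $\rho_0$. Set
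$$W=J+(I-J)\Omega(I-J).$$
Then
$$W_{kl}-\Omega_{kl}=\frac{1-s_k-s_l+\bar s}{K}\in\Big[\frac1{2K},\frac2K\Big].$$
So $W$ is a mixing matrix, and $\rho\le\|\Omega\|\le\rho_0$. Since $\|We_k\|\le K^{-1/2}+\rho_0=K^{-1/2+o(1)}$, condition (4) holds.

*Step 2: signal and noise.* Write $W(k,V)=\sum_{l\in V}W_{kl}$. For $k\in V_1$,
$$W_{k1}\ge\frac{b^{3/2}}{2\sqrt K},\qquad \Big(\sum_{l\ne1}W_{kl}^2\Big)^{1/2}\le\frac2{\sqrt K}+\frac{\rho_0}{2\sqrt{n_2}}\le\frac b{\sqrt K}. \tag{7}$$
For $k\in V_j$ with $2\le j\le L$,
$$W(k,V_{j-1})\ge\frac{\rho_0}{2b^2}=\frac{\sqrt b}{2\sqrt K},\qquad \|We_k\|\le\frac2{\sqrt K}+\rho_0b^{-j-1/2}\le\frac3{\sqrt K}.$$
Every node $k$ has $W(k,V_L)\ge n_L/(2K)\ge1/(4b^2)=K^{-o(1)}$. With the convention $V_{L+1}=\{1,\dots,K\}$, these bounds give
$$aW(k,V_j)>\lambda\|We_k\|\qquad(k\in V_{j+1},\ 1\le j\le L). \tag{8}$$

*Step 3: the avalanche.* Let $\sigma_0=1-2S_{1,t}$. The two possible scores satisfy $\sigma_0g_{1,t}\ge3a$, so $\sigma_0y_{1,t}\ge a$ on $\mathcal E$. The other nodes reset, so $y_{l,t}=\xi_{l,t}$ for $l\ne1$. By (3) and (7),
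$$\sigma_0x_{k,t}\ge K^{-1/2}(ab^{3/2}/2-\lambda b)>0\qquad(k\in V_1).$$

In round $t+j$, for $1\le j\le L+1$, give the nodes of $V_j$ the gate $\iota_0$ and reset all others. If $V_j$ has sign $(-1)^{j-1}\sigma_0$ before this round, then
$$x_{k,t+j}=(-1)^j\sigma_0\,aW(k,V_j)+(W\xi_{t+j})_k .$$
For $j\le L$, (8) shows that $V_{j+1}$ has sign $(-1)^j\sigma_0$ afterwards.

The network therefore holds $(-1)^{L+1}\sigma_0$ at time $s=t+L+1=t+O(\log K)$. Changing $B$ changes $\mathbb P(\sigma_0=1)$ by exactly $r$. Lemma 2 with $p=0$ completes the proof. □

### A.4 PROOF OF THEOREM 2

Put $G=d^\kappa$ and $\rho_*=1/(G\ell)\ge\rho$. Since
$$1/d-1/K\le\|(W-J)e_k\|^2\le\rho^2\le\ell^{-2},$$
we have $d\to\infty$ and $G\to\infty$. Also $G=K^{o(1)}$, $\rho_*\ge K^{-1/2}$ and $\lambda\rho_*=o(1/G)$. In particular, (4) holds.

We use the *amplifier* gate
$$\psi(x)=-\max\{-a,\min(a,Gx)\}.$$
Let $L$ and $L'$ be the largest integers with $d^L\le\rho_*^2K$ and $G^{L'}\le\rho_*\sqrt K$. Then
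$$G^L=K^{\kappa-o(1)},\qquad G^{L'}=K^{1/2-o(1)}. \tag{9}$$

*Step 1: amplification.* For $j\le L$, let $\Pi_j$ be the coordinate projection onto the support of $W^je_{k_0}$. This support has at most $d^j$ nodes. For $j>L$, put $\Pi_j=I$.

Let $u=t+L+L'$. In each round $t+j\le u$ with $j\ge1$, give the nodes selected by $\Pi_j$ the gate $\psi$ and reset the others. We compare $x$ with the linear process, driven by the same noise,
$$z_t=W(v+\xi_t),\qquad z_{t+j}=W(-G\Pi_jz_{t+j-1}+\xi_{t+j})\quad(j\ge1),$$
where $v=\chi_t\{(W\xi_{t-1})_{k_0}+\tau-B\}e_{k_0}$. Note that $\|v\|\le C$.

The noise is centered and $\Pi_jW^je_{k_0}=W^je_{k_0}$. Hence $\mathbb Ez_{t+j}=(-G)^jW^{j+1}\mathbb Ev$, and
$$\mathbb E\bar z_u=(-G)^{L+L'}\chi_t(\tau-B)/K. \tag{10}$$

*Step 2: the noise does not grow in the first $L$ rounds.* For $j\le L$,
$$G\|\Pi_jW\|\le G\big(\rho+\sqrt{d^j/K}\big)\le2/\ell\le1/2 .$$
The matrix multiplying $\xi_{t+i}$ in $z_{t+j}$ is
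$$W(-G\Pi_jW)\cdots(-G\Pi_{i+1}W),$$
and $v$ has the same multiplier as $\xi_t$.

Left multiplication by $I-J$ turns the leading $W$ into $W-J$, and turns every factor with $\Pi=I$ into $-G(W-J)$. The result has norm at most $\rho_*2^{-(j-i)}$. For the mean, the row $K^{-1}\mathbf 1^\top W$ has norm $K^{-1/2}$. Each subsequent factor has norm $G$ if its index exceeds $L$, and norm at most $1/2$ otherwise.

Summing the geometric series and applying (3) gives, on $\mathcal E$ and for all $j\ge0$,
$$\|z_{t+j}^\perp\|_\infty\le C\lambda\rho_*,\qquad |\bar z_{t+j}|\le C\lambda K^{-1/2}G^{(j-L)_+}. \tag{11}$$
The same coefficient bounds and martingale orthogonality give $\mathbb E\bar z_u^2\le C\rho_*^2$.

Through time $u$, both bounds in (11) are $o(1/G)$. Every amplifier therefore stays in its linear range. By induction, $x_m=z_m$ on $\mathcal E$ for $t\le m\le u$.

*Step 3: turning the mean into a sign.* Let $R=a/(4G)$, and draw one shared $U\sim U[-R,R]$, independent of the first $u$ rounds. In round $u+1$, give every node the gate $\psi(\cdot-U)$. Then use $\psi$ at every node until time $s=u+\lceil\log_2K\rceil+1$.

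Work on $\mathcal E$, and suppose that $|\bar z_u-U|\ge\lambda K^{-1/2}$. Put $w_u=x_u-U\mathbf 1$ and $w_m=x_m$ for $m>u$. By (11), $\|z_m^\perp\|_\infty\le R$. Until $|\bar w_m|$ first exceeds $2R$, all gates are thus linear, and
$$w_{m+1}^\perp=z_{m+1}^\perp,\qquad \bar w_{m+1}=-G\bar w_m+\bar\xi_{m+1}.$$
Since $G\ge3$ and $|\bar\xi_{m+1}|\le\lambda K^{-1/2}$, the mean changes sign and at least doubles in absolute value in each round. It exceeds $2R$ in absolute value before time $s$.

At that moment, all coordinates of $w$ have the same sign and absolute value at least $R$. All gate outputs then have the opposite sign and absolute value at least $a/4$. So the next state has that sign in every coordinate, with absolute value at least $a/8\ge R$. This argument repeats in each later round. At time $s$ the network holds
$$\sigma=(-1)^{s-u}\operatorname{sign}(\bar z_u-U).$$
The excluded event has probability at most $p=\lambda K^{-1/2}/R=K^{-1/2+o(1)}$.

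*Step 4: the advantage.* On $\mathcal E$ we have $|\bar z_u|\le R$, and $\mathbb E\bar z_u^2\le CR^2$. By Cauchy–Schwarz,
$$\mathbb P(U<\bar z_u)=\frac12+\frac{\mathbb E\bar z_u}{2R}+O\big((KT)^{-3}\big).$$
By (9) and (10), changing $B$ changes this probability by at least $K^{\kappa-1/2-o(1)}$. This dominates $p$. Since $s-t=O(\log K)$, Lemma 2 applies. □

### A.5 PROOF OF THEOREM 3

The upper bound is Proposition 1. For the lower bound, (4) holds because $\|We_k\|\le n^{-1/2}$.

All nodes of the target's community have the same state. On $\mathcal E$, its value at time $t$ is $Z=Z_0-\Delta S_{k_0,t}$, where $\Delta=\chi_tW_{k_0k_0}/r\ge w_0/n$ and
$$Z_0=\chi_tW_{k_0k_0}\Big\{(W\xi_{t-1})_{k_0}+\tau+\frac{1-r}{2r}\Big\}+\sum_{l\ne k_0}W_{k_0l}\,\xi_{l,t}.$$
The variable $Z_0$ is independent of $S_{k_0,t}$, its law does not depend on $B$, and $\mathbb EZ_0^2\le C/n$. By Chebyshev's inequality, $O(\sqrt n)$ intervals of length $\Delta$ cover half of its mass. For one of them, say $(z,z+\Delta]$,
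$$\mathbb P_{B=0}(Z>z)-\mathbb P_{B=1}(Z>z)=r\,\mathbb P(z<Z_0\le z+\Delta)\ge cn^{-1/2}.$$

Let $D$ be the diameter. In round $t+1$, give the target's community the gate $\iota_z$. In round $t+j$, for $2\le j\le D+1$, give $\iota_0$ to all communities within distance $j-1$ of it. Reset all other nodes in these rounds.

By induction using (5), after round $t+j$ all communities within distance $j$ have the sign of $(-1)^{j-1}\iota_z(Z)$, with absolute value at least $aw_0-o(1)$. In round $t+D+1$ every node inverts, so the network holds this sign at that time. Apply Lemma 2 with $p=0$. □

### A.6 PROOF OF THEOREM 4

For (i) and (ii), use (6) and condition on all the $U_{k,m}$. The bounds will be uniform in these variables, so they survive averaging.

Let $X\sim_{k,t}X'$. Run $q$ on $X$ with noise $N$, and run $q'$ on $X'$ with noise $N-\boldsymbol h$, where $\boldsymbol h_m=0$ for $m<t$. By Lemma 3, the difference $D_m=q_m'-q_m$ satisfies
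$$D_t=W(\nu e_k-\theta\gamma_t\boldsymbol h_t),\qquad D_m=W(\Lambda_mD_{m-1}-\theta\gamma_m\boldsymbol h_m)\quad(m>t).$$
Here $|\nu|\le\gamma_t/\theta$, and $\Lambda_m$ is diagonal with entries in $[0,1]$. Both are determined by the noise of earlier rounds.

**Part (i).** Choose $\theta\gamma_t\boldsymbol h_t=\nu Je_k$ and $\theta\gamma_m\boldsymbol h_m=J\Lambda_mD_{m-1}$ for $m>t$. Then
$$D_t=\nu(W-J)e_k,\qquad D_m=(W-J)\Lambda_mD_{m-1}.$$
Thus $\bar q'_m=\bar q_m$ for every $m$, and $\|D_{t+j-1}\|\le|\nu|\rho^j$ for $j\ge1$. Since $JD_{m-1}=0$, we can also write
$$D_m=\{W\Lambda_m+J(I-\Lambda_m)\}D_{m-1}.$$
The matrix in braces is nonnegative with unit column sums. Hence $\|D_m\|_1\le\|D_t\|_1\le2|\nu|$.

Combining the two norm bounds with $\gamma_t/\gamma_{t+j}\le1+j$ gives
$$\sum_m\|\boldsymbol h_m\|^2\le\frac1{\theta^4K}\sum_{j\ge0}(1+j)^2\min\{4,K\bar\rho^{2j}\}\le\frac{C\log^3(eK)}K .$$
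Lemma 4 with $z=\sqrt{2\log(1/\delta)}$ proves (i).

**Part (ii).** We first merge the two runs gradually, as in Feldman et al. (2018). We then hide the accumulated difference in the noise of the first round.

*Step 1: merging.* Choose $1\le j_0\le C\log(eK)$ so that $\|W^je_k\|^2\le2/K$ for $j\ge j_0$. Let $A=\lceil t^{2\alpha/3}\rceil\le t$. Let $\omega_j$ equal one for $j\le j_0$, decrease linearly to zero at $j=j_0+A$, and vanish afterwards. Set
$$\theta\gamma_{t+j}\boldsymbol h_{t+j}=(1-\omega_j/\omega_{j-1})\,\Lambda_{t+j}D_{t+j-1}\qquad(j_0<j\le j_0+A),$$
and let all other shifts vanish. Rounds beyond $T$ are ignored. By induction, coordinatewise,
$$|D_{t+j}|\le\omega_j|\nu|\,W^{j+1}e_k .$$

In the merging window, $\gamma_t/\gamma_{t+j}\le2+j_0$ and $\omega_{j-1}-\omega_j=1/A$. So $\|\boldsymbol h_{t+j}\|\le C\log(eK)/(A\sqrt K)$, and Lemma 4 applies with
$$\mu_1=CK^{-1/2}t^{-\alpha/3}\log(eK).$$
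The difference $\Delta=\sum_m(\bar q'_m-\bar q_m)$ satisfies
$$|\Delta|\le\frac{(j_0+A)\gamma_t}{\theta K}\le CK^{-1}t^{-\alpha/3}\log(eK). \tag{12}$$

*Step 2: removing $\Delta$.* Put $y=H_2(q_1)+\theta\gamma_2N_2$, so that $q_2=Wy$. Because $t\ge3$, both $\Delta$ and $\sum_{m\ge2}\bar q_m$ are functions of $(y,N_3,\dots,N_T)$. Condition on these variables and on $q_1^\perp$.

Before conditioning, $\bar q_1$ is Gaussian with variance $\theta^2\gamma_1^2/K$ and is independent of $q_1^\perp$. Its conditional density at $u$ is therefore proportional to
$$\exp\Big\{-\frac{K(u-\mathbb E\bar q_1)^2}{2\theta^2\gamma_1^2}-\frac{\|y-H_2(q_1^\perp+u\mathbf 1)\|^2}{2\theta^2\gamma_2^2}\Big\}.$$
This density is locally Lipschitz. Its negative logarithmic derivative at $u=\bar q_1$ is
$$\Xi=\frac{\mathbf 1^\top N_1}{\theta\gamma_1}-\frac{\sum_lH_{l,2}'(q_{l,1})N_{l,2}}{\theta\gamma_2}.$$
The derivatives $H'_{l,2}(q_{l,1})$ lie in $[0,1]$ and do not depend on $N_2$. So $\Xi$ is sub-Gaussian with variance proxy $v^2=2K/(\theta\gamma_2)^2$, and $\mathbb E(|\Xi|-zv)_+\le3ve^{-z^2/2}$ for $z\ge0$.

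Let $p(s)=\mathbb P(\sum_m\bar q_m+s\Delta\in E)$. Differentiating the translated conditional density gives, for almost every $s$,
$$p'(s)=\mathbb E\Big[\Delta\,\Xi\;\mathbf 1\Big\{\sum_m\bar q_m+s\Delta\in E\Big\}\Big]\le\mu_2\{zp(s)+3e^{-z^2/2}\},$$
where $\mu_2$ is $v$ times the bound in (12). Thus $\mu_2\le C\mu_1$. Gronwall's inequality yields
$$p(1)\le e^{\mu_2z}\{p(0)+3\mu_2e^{-z^2/2}\}.$$

Now $p(0)=\mathbb P_X(T\widehat Q^{\rm st}\in E)$, while Lemma 4 bounds $\mathbb P_{X'}(T\widehat Q^{\rm st}\in E)$ in terms of $p(1)$. Taking $z=0$ gives advantage at most $\mu_1/2+3\mu_2$. Taking $z=\sqrt{2\log(10/\delta)}$ gives the second requirement of Definition 2 with $\mu=C\mu_1$.

**Part (iii).** We adapt an example of Feldman et al. (2020), in which a period of free motion is followed by strong contraction. Since $W=J$, the state is a scalar $q_m$. Keep $A=\lceil t^{2\alpha/3}\rceil$.

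In rounds $m\notin[t,t+A]$, set every record to $(1/2-\tau)\gamma_m/\theta$. In the remaining rounds, let each non-target record independently equal $-\gamma_m/\theta$ with probability $\tau$ and $\gamma_m/\theta$ otherwise. The target is $(1-2B)\gamma_t/\theta$.

By the formula for $\pi$ in Lemma 3, as long as $|q_{m-1}|\le a\gamma_m$ the state follows
$$z_m=(1-\theta_m)z_{m-1}+\gamma_m\eta_m+\mathbf 1\{m=t\}\,\gamma_t(\tau-B)/K,\qquad z_0=0.$$
Here $\theta_m=\theta\,\mathbf 1\{m\notin[t,t+A]\}$, and $\eta_m$ is the average of the conditionally centered scores. The variable $\eta_m$ is conditionally sub-Gaussian with variance proxy $C/K$.

The squared coefficients of $(\eta_i)$ in $z_m$ sum to at most $CA\gamma_m^2$. Indeed, $A\le t$, and the coefficients decay geometrically outside the free period. Thus, with probability at least $1-(KT)^{-7}$,
$$|z_m|\le C\gamma_m\sqrt{\ell A/K}=o(\gamma_m)\quad\text{for all }m\le T,$$
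where we used $t\le K$. On this event $q=z$.

Let $Z=\sum_mz_m$. The coefficient of $\gamma_m\eta_m$ in $Z$ is $w_m=\sum_{j=m}^T\prod_{i=m+1}^j(1-\theta_i)$. It satisfies
$$w_t\ge A,\qquad w_m\le C+CA(1-\theta)^{(t-m)_+}\mathbf 1\{m\le t+A\}.$$
Hence $\sum_mw_m^2\gamma_m^2\le C(1+A^3\gamma_t^2)\le C$. So $Z$ has variance proxy $C/K$ and mean $O(1/K)$. Its means under $B=0$ and $B=1$ differ by
$$w_t\gamma_t/K\ge ct^{-\alpha/3}/K.$$

Truncate $T\widehat Q^{\rm st}$ to $[-R,R]$, where $R=C\sqrt{\ell/K}$. The truncated variable equals $Z$ outside an event of probability $(KT)^{-6}$. By Cauchy–Schwarz, its mean is $\mathbb EZ+O((KT)^{-3})$. The total variation distance between the two output laws is therefore at least $ct^{-\alpha/3}/(KR)$. By convexity, some fixed choice of the other records attains this bound. □

### A.7 PROOF OF THEOREM 5

We follow the network-mean decomposition of Anonymous (2027), adding a localization step. In this proof $e_m=\bar q_m-Q^\star$, and $\mathcal F_m$ is the history through round $m$.

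*Step 1: the mean recursion.* We have $\|q_m^\perp\|\le\bar\rho(\|q_{m-1}^\perp\|+\gamma_m\|\tilde g_m\|)$, and the scores have bounded second moments. Hence $K^{-1}\mathbb E\|q_m^\perp\|^2\le C\gamma_m^2$.

Let $\pi_{k,m}$ be the probability, given $\mathcal F_{m-1}$, that node $k$'s truthful bit is one. Then $|\pi_{k,m}-F_k(q_{k,m-1})|\le f_+\gamma_m/\theta$. It follows that
$$e_m=e_{m-1}+\gamma_m\{\tau-F(\bar q_{m-1})+b_m+\eta_m\}, \tag{13}$$
where $b_m$ is predictable with $\mathbb Eb_m^2\le C\gamma_m^2$, and $\eta_m$ is the average of the conditionally centered scores.

Conditionally, $\widetilde S_{k,m}-1/2$ has mean $\tilde r(\pi_{k,m}-1/2)$ and second moment $1/4-\theta/6$. By conditional independence,
$$K\,\mathbb E[\eta_m^2\mid\mathcal F_{m-1}]=\frac1K\sum_kv_\theta(\pi_{k,m}),\qquad K^2\,\mathbb E\eta_m^4\le C. \tag{14}$$

*Step 2: localization.* The function $\Psi(e)=\sqrt{1+e^2}-1$ has first and second derivatives bounded by one. From (13) and Assumption 4,
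$$\mathbb E[\Psi(e_m)\mid\mathcal F_{m-1}]\le\Psi(e_{m-1})-c\gamma_m(e_{m-1}^2\wedge1)+\gamma_m|b_m|+C\gamma_m^2 .$$
The last two terms have summable expectations, so $\sum_m\gamma_m\mathbb E(e_{m-1}^2\wedge1)\le C$.

Fix $\epsilon>0$ and choose $M_1$ with $\sum_{m>M_1}\gamma_m^2\le\epsilon$ and $f_+\gamma_{M_1}\le1$. Since $\sum_m\gamma_m=\infty$, there is an $M$, independent of $K$ and $T$, such that $\mathbb E(e_{m_1}^2\wedge1)\le\epsilon$ for some $m_1\in[M_1,M]$.

By concavity, $\Psi(e_m)\wedge1$ is a supermartingale up to the same two error terms. Optional stopping from time $m_1$ gives $\mathbb P(\mathcal A_T)\ge1-C\epsilon$, where
$$\mathcal A_m=\{|e_i|\le c_0\text{ for }M\le i\le m\}.$$

Put $u_m=\mathbb E[e_m^2\mathbf 1_{\mathcal A_m}]$. For $m>M$, squaring (13) on $\mathcal A_{m-1}$ gives
$$u_m\le(1-f_-\gamma_m)u_{m-1}+C\gamma_m^2/K+C\gamma_m^3 .$$
Since $\gamma_{m-1}/\gamma_m=1+o(\gamma_m)$, induction yields, for all $m\le T$,
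$$u_m\le C_M(\gamma_m/K+\gamma_m^2). \tag{15}$$

*Step 3: linearization.* We have $|F(Q^\star+e)-\tau-f(Q^\star)e|\le Ce^2$ for all $e$. Divide (13) by $\gamma_m$ and sum by parts. For every $H\le T$,
$$\Big|f(Q^\star)\sum_{m\le H}e_m-\sum_{m\le H}\eta_m\Big|\le\frac{C|e_H|}{\gamma_H}+R_T,$$
where
$$R_T=C+C\sum_{m\le T}\big(|b_m|+e_m^2+m^{\alpha-1}|e_m|\big).$$
By (15) and $K=o(T^{2\alpha-1})$,
$$\mathbb E[R_T\mathbf 1_{\mathcal A_T}]\le C_M\big(T^{1-\alpha}+K^{-1/2}T^{\alpha/2}\big)=o\big(\sqrt{T/K}\big),$$
$$\max_{H\le T}u_H/\gamma_H^2\le C_M(T^\alpha/K+1)=o(T/K).$$
As $\epsilon$ is arbitrary, the processes
$$\frac{\sqrt{K/T}}{\sigma_\theta}\sum_{m\le sT}e_m\qquad\text{and}\qquad\frac{\sqrt{K/T}}{\sigma_\theta f(Q^\star)}\sum_{m\le sT}\eta_m$$
differ by $o_p(1)$, both at $s=1$ and in $L^2[0,1]$.

*Step 4: the limit.* Steps 1 and 2 give $(KT)^{-1}\sum_{k,m}|\pi_{k,m}-F_k(Q^\star)|\to0$ in probability. Also, $\sigma_\theta$ is bounded away from zero and infinity. By (14), the predictable variation of the second process converges to $s$, and Lyapunov's condition holds. The martingale functional central limit theorem gives convergence to $\mathbb B$.

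Both statistics in the theorem are functions of the first process through its endpoint and its path in $L^2[0,1]$, up to a vanishing discretization error. These functions are almost surely continuous at $\mathbb B$. The continuous mapping theorem completes the proof. □
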